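# Spherical tensors of asymmetric crystals from per-atom scalar weights: correlation order three is necessary and sufficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** Scalar-based models predict a tensor by multiplying a small atom-centered tensor basis by learned invariants. Such a basis is known to degenerate in symmetric environments, and one hopes that the other atoms then make up for the loss. We show that in a crystal it can degenerate on all atoms at once, with no point symmetry present. For every type of spherical tensor except the proper scalar, we construct one-element crystals, with four atoms per cell and trivial point group, on which all features correlating at most two neighbors miss a fixed component. This holds for every cutoff, angular resolution and scalar network, and for $\lambda\geq1$ it extends to the $\lambda$-MCoV model. The bound is sharp when the neighbors may carry unrestricted invariant weights: every crystal with trivial point group has an atom whose three-neighbor features, at a sufficiently large cutoff, span the tensors of every type.

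## I. Introduction

Symmetry decides which components of a tensorial property can be nonzero. An equivariant model respects these selection rules automatically. It can also obey rules of its own, which force a component to vanish although nothing in the structure requires it. No amount of training data removes a rule of this second kind.

Our starting point is the work of Domina, Bigi, Pegolo and Ceriotti [1], who extend to spherical tensors the theorem of Ref. 2 that equivariant vectors are combinations of the inputs with scalar coefficients. Their practical model has the form

$$\boldsymbol T(X)=\sum_{i}\sum_k f_k(X,i)\,\boldsymbol B_k(X,i),\tag{1}$$

where $i$ runs over the atoms of the structure $X$, or of its unit cell, the $f_k$ are invariant and the $\boldsymbol B_k$ are equivariant. In this model, called $\lambda$-MCoV, the basis is obtained from the spherical expansion of the neighbors of each species $Z$,

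$$\boldsymbol\rho_{Z,nl}(i)=\sum_{j\in Z}R_{nl}(r_{ij})\,\boldsymbol Y_l(\hat{\boldsymbol r}_{ij}).\tag{2}$$

One part consists of the maximal Clebsch–Gordan (CG) couplings of three vectors $\boldsymbol q_\alpha$, which are linear in the $l=1$ coefficients. The other is a correction linear in the $l=\lambda$ coefficients.

Ref. 1 points out that the vectors collapse in highly symmetric environments, and gives three reasons to expect little harm. The collapse usually affects only some atoms, the two parts of the basis should seldom fail together, and two-neighbor contractions of the $\lambda$-SOAP kind [3] can be added if necessary. The first reason agrees with what is known for invariant descriptors. Individual environments can be indistinguishable up to high correlation order [4,5], but Ref. 5 reports that a degeneracy of an entire structure has been found only for models limited to pair distances [6].

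This work determines how simple the basis in Eq. (1) can be when the scalars are arbitrarily powerful and the crystal has no point symmetry. We first show that all three safeguards can fail together. Take a face-centered orthorhombic cell with slightly unequal edges, and identical atoms at

$$(0,0,0),\quad(\tfrac14,0,0),\quad(0,\tfrac14,0),\quad(\tfrac14,\tfrac14,\tfrac14).\tag{3}$$

Its only symmetries are translations. Nevertheless every vector predicted by $\lambda$-MCoV or $\lambda$-SOAP, on every atom, has zero $z$ component. We then show that one more neighbor always suffices on asymmetric crystals, provided that the scalars may also weight the neighbors.

In Sec. II we state the two bounds and outline their proofs. In Sec. III we apply them to the $\lambda$-MCoV model and to interatomic potentials, and compare them with earlier results. Sec. IV discusses their limits. Complete proofs are in the appendices.

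## II. Methods

### A. Definitions

A *crystal* $X$ is a nonempty discrete set of atoms in $\mathbb R^3$, each with a species, that is periodic in three independent directions. Its symmetries are the isometries that preserve positions and species. The translations among them form a lattice $L$, and their linear parts form the point group $G$. The crystal is a finite union of cosets of $L$, which we call its *sublattices*. It is *asymmetric* if $G=\{1\}$.

A *type* is a real irreducible representation $V$ of $O(3)$, with orthogonal matrices $D(g)$ and dimension $2\lambda+1$. It is *even* or *odd* according to the sign by which inversion acts. The *trivial* type is the proper scalar. Symmetry confines a property of $X$ to the subspace $V^G$ fixed by $G$, so in an asymmetric crystal every component is allowed.

A *site scalar* is any real function $h(X,i)$ of a crystal and one of its atoms that is invariant under isometries. It may depend on the whole structure, at any body order. Examples are the indicator of a species, the coefficients in Eq. (1), and the invariant per-atom output of any neural network.

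### B. Correlation order

A *feature of order* $\nu$ and type $V$ is a sum over neighbors

$$\boldsymbol B(X,i)=\sum_{j_1,\ldots,j_\nu\neq i}h_1(X,j_1)\cdots h_\nu(X,j_\nu)\,\boldsymbol F(\boldsymbol r_{ij_1},\ldots,\boldsymbol r_{ij_\nu}).\tag{4}$$

Here $\boldsymbol r_{ij}=\boldsymbol r_j-\boldsymbol r_i$, and the weights $h_1,\ldots,h_\nu$ are site scalars. The kernel $\boldsymbol F$ is a continuous equivariant function of nonzero vectors, with values in $V$, which vanishes when any argument exceeds some cutoff. We denote by $U_i^\nu(V)$ the span of the values at atom $i$ of all features of order at most $\nu$.

Every CG contraction of $\nu$ spherical expansions [3,7,8] is of this form, with species indicators as weights. In particular, $\lambda$-SOAP has order two. Conversely, with a complete radial basis, the kernels of these contractions approximate any $\boldsymbol F$ on the finitely many shells within a cutoff, by the Stone–Weierstrass theorem and averaging over $O(3)$. Since subspaces of $V$ are closed, contractions of weighted expansions span the same space $U_i^\nu(V)$.

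We call order $\nu$ *complete* for $V$ on an asymmetric crystal if $\sum_iU_i^\nu(V)=V$. If this fails, Eq. (1) with features of that order is confined to a proper subspace, whatever its coefficients.

For a finite molecule without symmetry, order one is complete for vectors, because a weight can single out one neighbor. In a crystal a weight can at best single out an entire sublattice, and this is the source of the obstruction.

### C. Results

**Proposition 1.** *For every nontrivial type $V$ there are a subspace $W\subseteq V$ of dimension $\max(1,\lceil\lambda/2\rceil)$ and a three-parameter family of asymmetric crystals, with one species and four atoms per primitive cell, such that $U_i^2(V)$ is orthogonal to $W$ at every atom $i$.*

A term of order two involves at most three sublattices, those of the center and of two neighbors. We arrange that deleting any one of the four sublattices creates a symmetry, and that each of these four symmetries acts as $-1$ on $W$. Every term then obeys a selection rule which the crystal itself does not have. The proof is in Appendix A.

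One might try to defeat order three in the same way, with five sublattices. Neither this nor any other construction can succeed among asymmetric crystals.

**Proposition 2.** *Let $X$ be a crystal in which no symmetry maps a sublattice onto a different one, as is the case if $X$ is asymmetric. Then there is an atom $i$ such that $U_i^3(V)=V^G$ for every type $V$. The cutoff and the weights can be chosen independently of $V$, but depend on $X$.*

The proof has two ingredients. First, however large the cell is, four of its sublattices already determine the symmetry group (Appendix B). Second, one can choose an atom in each of them so that every congruent tetrahedron with vertices in the same sublattices is a symmetry image of the chosen one (Appendix C). This needs an arithmetic argument, since a rotation can match part of a lattice without preserving it. A kernel concentrated on that tetrahedron then produces any allowed tensor (Appendix D).

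**Corollary 3.** *For every nontrivial type, three is the least order that is complete on all asymmetric crystals.*

*Moreover, let $K$ be a compact set of primitive cells, with a fixed list of atoms, all describing asymmetric crystals. Every continuous equivariant target on $K$ has an exact representation (1), with finitely many features of order three and continuous coefficients.*

### D. An example

The crystals of Prop. 1 are described in integer coordinates along three perpendicular axes, with unit lengths

$$d_1<d_2<d_3<\sqrt2\,d_1.\tag{5}$$

They share the face-centered lattice

$$L=\{\boldsymbol m\in(2\mathbb Z)^3:\ m_1+m_2+m_3\equiv0 \pmod 4\},\tag{6}$$

and have the form $X_\chi=\bigcup_{a=0}^3(\boldsymbol t_a+L)$. The label $\chi$ is $\sum_a\boldsymbol t_a$ modulo 2.

| Crystal | $\boldsymbol t_0,\boldsymbol t_1,\boldsymbol t_2,\boldsymbol t_3$ | Types | Missing components transform as |
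|---|---|---|---|
| $X_{001}$ | $000,\ 100,\ 010,\ 111$ | odd, $\lambda\geq1$ | $z$ |
| $X_{110}$ | $000,\ 100,\ 001,\ 011$ | even, $\lambda\geq1$ | $xy$ |
| $X_{111}$ | $000,\ 100,\ 010,\ 001$ | pseudoscalar | $xyz$ |

The last column refers to sign changes of the coordinates.

The first crystal is that of Eq. (3). Deleting one sublattice leaves the following symmetry about each remaining atom:

- without $\boldsymbol t_3$, the mirror $z\mapsto-z$;
- without $\boldsymbol t_2$, the half-turn about the $x$ axis;
- without $\boldsymbol t_1$, the half-turn about the $y$ axis;
- without $\boldsymbol t_0$, the inversion.

All four operations reverse $z$, and none survives in the full crystal.

## III. Consequences for practical models

### A. The $\lambda$-MCoV model

Maximal couplings are nonlinear in the vectors $\boldsymbol q_\alpha$, so their correlation order can exceed two. They nevertheless miss the same components.

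**Corollary 4.** *Let $\lambda\geq1$, and take $X_{001}$ for an odd type or $X_{110}$ for an even type. Every atomic contribution of the $\lambda$-MCoV model is orthogonal to $W$, for all cutoffs, radial bases and scalar networks. This remains true if the neighbors are weighted by site scalars and all features of order two and type $V$ are added to the basis. For odd types it also remains true if the vectors $\boldsymbol q_\alpha$ have order two.*

For instance, the model always predicts a polarizability with $\alpha_{xy}=0$ on $X_{110}$, and a hyperpolarizability with $\beta_{zzz}=0$ on $X_{001}$.

In the other direction, Prop. 2 provides three linearly independent vectors of order three on some atom of any asymmetric crystal. This is the input that the three-vector expansions of Ref. 1 require.

### B. Forces and stresses

Tensors obtained by differentiating an energy inherit the same rules. The next statement covers Behler–Parrinello networks [9] and potentials based on the SOAP power spectrum [10].

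**Corollary 5.** *Let the energy per cell be a differentiable function of finitely many scalar features of order at most two, with differentiable kernels and species indicators as weights. Then the force on every atom of $X_{001}$ has zero $z$ component, and the shear stress $\sigma_{xy}$ of $X_{110}$ is zero.*

### C. Losing the whole vector basis

The model of Ref. 1 weights neighbors only by their species. In that case a single crystal can defeat all $\lambda\geq1$ together, and asymptotically at least half of the components are lost.

**Proposition 6.** *Consider the $\lambda$-MCoV model built from Eq. (2), with arbitrary cutoff, radial basis and scalar coefficients.*

*(a) There are asymmetric one-element crystals on which the vectors $\boldsymbol q_\alpha$ of all atoms lie along one axis. On them, for every $\lambda\geq1$, the model misses at least $\max(2,\lambda-1)$ components of a proper tensor.*

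*(b) There are three-element crystals whose point group allows a plane of vectors, but on which all $\boldsymbol\rho_{Z,n1}$ vanish at every atom. On them, every predicted vector is zero.*

The vanishing in (b) is a species-resolved form of the *balance* condition of Ref. 11, where balanced configurations without symmetry are constructed on high-dimensional spheres. The proof, in Appendix F, stacks layers with twofold symmetry and layers with threefold symmetry.

### D. Differences with earlier results

The basis failures discussed in Refs. 1, 12 and 13 arise in environments with special symmetry or geometry, often combined with a truncation of the angular momentum. In Prop. 1 there is no truncation and no point symmetry, and all atoms lose the same component.

Our construction shares with Refs. 4 and 5 the idea of matching small fragments by operations that do not match the whole. Those examples concern one center, and Ref. 5 reaches order seven with a single unweighted density. This is compatible with Prop. 2, which chooses the center and uses weights.

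Ref. 6 gives pairs of structures that distance-based networks confuse. Our obstruction persists even when the scalar network distinguishes all structures. The complete representations of Ref. 14 attach nonlinear scalars to triplets of atoms, whereas Prop. 2 needs them only on single atoms.

## IV. Discussion

When learned scalars are attached to individual atoms, the tensor basis must in general correlate three neighbors, even on crystals without point symmetry. With scalar weights on the neighbors, three is enough on all such crystals.

The counterexamples are not generic, but removing them from a dataset does not restore uniform approximation. A continuous model predicts a missing component that tends to zero as one of them is approached. By Prop. 2, there are continuous local targets for which it does not.

The lower bound does not cover scalars attached to pairs of atoms, or the passing of tensors between atoms. The upper bound uses weights of unrestricted body order and gives no uniform cutoff. We have not determined whether order three suffices with species weights alone, or for crystals with symmetry-equivalent sublattices.

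## Appendices

## A. The four-atom crystals

**Proof of Proposition 1.** For $s\in\mathbb F_2^3$ let $R_s=\operatorname{diag}((-1)^{s_1},(-1)^{s_2},(-1)^{s_3})$. These eight maps preserve the lattice (6). For $\boldsymbol m\in\mathbb Z^3$, the vector $R_s\boldsymbol m-\boldsymbol m$ has entries $-2s_km_k$. Hence

$$R_s(\boldsymbol m+L)=\boldsymbol m+L\iff s\cdot\boldsymbol m\equiv0\pmod2.\tag{A.1}$$

In each row of the table, the four points $\boldsymbol t_a$ are affinely independent modulo 2, and $\chi\neq0$.

*The crystals are asymmetric.* No nonzero translation of $\mathbb F_2^3$ preserves the set $\{\boldsymbol t_a\}$. Such a translation would split it into two pairs with equal differences, giving $\chi=0$. A translation preserving $X_\chi$ therefore has even coordinates and preserves $\boldsymbol t_0+L$. Thus $L$ is the full translation lattice, and the linear part of any symmetry preserves it.

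Twelve vectors of $L$ have two entries $\pm2$ and one entry $0$. By Eq. (5), their squared lengths $4(d_k^2+d_l^2)$ take three different values, all below $16d_1^2$. Every other nonzero vector of $L$ has an entry of modulus at least 4, and so is longer. An orthogonal map preserving $L$ therefore preserves each coordinate plane, and is one of the $R_s$.

A symmetry now has the form $\boldsymbol m\mapsto R_s\boldsymbol m+\boldsymbol\tau$ with $\boldsymbol\tau\in\mathbb Z^3$. Modulo 2 it is a translation, so it preserves each sublattice. Equation (A.1) gives $s\cdot(\boldsymbol t_a-\boldsymbol t_0)=0$ for all $a$, and hence $s=0$.

*The selection rule.* Define

$$W=\{\boldsymbol w\in V:\ D(R_s)\boldsymbol w=(-1)^{s\cdot\chi}\boldsymbol w\ \text{ for all }s\}.$$

Any tensor fixed by some $R_s$ with $s\cdot\chi=1$ is orthogonal to $W$.

Let atom $i$ belong to sublattice $a$. Site scalars are constant on sublattices, so a feature of order two is a linear combination of the sums

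$$\boldsymbol B_{bc}=\sum_{\boldsymbol r\in\boldsymbol t_b-\boldsymbol t_a+L}\ \sum_{\boldsymbol r'\in\boldsymbol t_c-\boldsymbol t_a+L}\boldsymbol F(\boldsymbol r,\boldsymbol r'),\tag{A.2}$$

with zero vectors omitted. Choose $e\notin\{a,b,c\}$. By affine independence, there is an $s$ such that $s\cdot\boldsymbol t$ takes one value at $\boldsymbol t_e$ and the other value at the remaining three points. Summing over the four points gives $s\cdot\chi=1$.

By Eq. (A.1), $R_s$ permutes both ranges of summation in Eq. (A.2). It therefore fixes $\boldsymbol B_{bc}$, so $\boldsymbol B_{bc}\perp W$. Lower orders are treated identically.

*The dimension of $W$.* For the pseudoscalar and $\chi=111$ we have $W=V$. For $\lambda\geq1$, the choice of $\chi$ in the table matches the sign of inversion on $V$, and gives a nontrivial character of the group generated by the coordinate half-turns. Each half-turn has trace $(-1)^\lambda$ on $V$. Hence

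$$\dim W=\tfrac14\big(2\lambda+1-(-1)^\lambda\big)=\lceil\lambda/2\rceil.\qquad\square$$

## B. Four sublattices determine the symmetry

From here to the end of Appendix D, $L$ is an arbitrary lattice. We use the classical fact [15] that $\operatorname{Aut}(L)=\{g\in O(3):gL=L\}$ is conjugate to a subgroup of $O_h\cong S_4\times\{\pm1\}$ or of $D_{6h}\cong S_3\times\mathbb Z_2^2$.

A family of group elements is *independent* if no member lies in the subgroup generated by the others. Adding its members one at a time, in any order, gives a strictly increasing chain of subgroups. Consequently, if $r$ independent elements lie in a group whose order has exactly $r$ prime factors, counted with multiplicity, then any $k$ of them generate a subgroup whose order has exactly $k$ prime factors.

**Lemma B.1.** *Neither $D_{6h}$ nor $O_h$ contains five elements of which every four are independent.*

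**Proof.** Suppose that five such elements exist.

*Case $D_{6h}$.* This group has order $24=2^3\cdot3$ and a unique subgroup $C$ of order 3. Each of the five elements has order 2 or 3, and each pair generates a group of order 4 or 6. Every quadruple contains a pair of the latter kind, since otherwise four independent commuting involutions would generate a group of order 16.

Take such a pair $a,b$. They cannot both lie in $C$, so we may assume that $a$ has order 2. Then $\langle a,b\rangle=\langle a,C\rangle$. The four elements other than $b$ contain another such pair $c,d$, possibly including $a$. It follows that

$$b\in\langle a,C\rangle\subseteq\langle a,c,d\rangle,$$

which contradicts independence.

*Case $O_h$.* Every independent triple in $S_4$ generates $S_4$. This is a special case of a theorem of Whiston [16], and can be checked directly. The only proper subgroups whose order has three prime factors are the dihedral groups of order 8 and $A_4$. An independent triple in the former would consist of commuting involutions generating a nonabelian group. In $A_4$, which has no subgroup of order 6, every pair would generate the same Klein group. Both are impossible. In particular, $S_4$ has no independent quadruple.

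Take four of our elements. Their images in $S_4$ are dependent, so one of the elements lies in $\pm H$, where $H$ is generated by the other three. It does not lie in $H$, and so $-1\notin H$. Thus $H$ embeds in $S_4$. Since $H$ contains an independent triple, $H\cong S_4$. There are only two subgroups of index two in $O_h$ that avoid $-1$, namely $O$ and $T_d$.

Each of the five quadruples therefore contains a triple generating $O$ or $T_d$. A triple lies in just two quadruples, so there are at least three such triples. Two of them generate the same group. Their union contains an independent quadruple in a copy of $S_4$, a contradiction. $\square$

The isometries of the torus $\mathbb R^3/L$ are the maps $\boldsymbol r\mapsto g\boldsymbol r+\boldsymbol\tau$ with $g\in\operatorname{Aut}(L)$. In the terminology of Ref. 17, the next lemma says that this action has height at most four.

**Lemma B.2.** *Every nonempty finite subset of $\mathbb R^3/L$ has a subset of at most four points with the same pointwise stabilizer in the isometry group of the torus.*

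**Proof.** Take a minimal subset $S$ with the same stabilizer, and suppose that it contains five points $\boldsymbol t_0,\ldots,\boldsymbol t_4$. By minimality, there are isometries $\gamma_a$ that move $\boldsymbol t_a$ and fix all other points of $S$. They are independent, because all of them except $\gamma_a$ fix $\boldsymbol t_a$.

Any four of them have a common fixed point. On the stabilizer of a point, taking the linear part is an injective homomorphism. Every four of the five linear parts are therefore independent, contrary to Lemma B.1. $\square$

## C. A tetrahedron that determines the lattice

**Lemma C.1.** *For any $\boldsymbol t_1,\boldsymbol t_2,\boldsymbol t_3\in\mathbb R^3$ there are linearly independent vectors $\boldsymbol v_a\in\boldsymbol t_a+L$ with the following property. Every $g\in O(3)$ with $g\boldsymbol v_a\in\boldsymbol t_a+L$ for $a=1,2,3$ preserves $L$.*

**Proof.** Use a basis of $L$ as coordinates. Choose a $\mathbb Q$-linear map $\pi:\mathbb R\to\mathbb Q$ with $\pi(1)=1$, and apply it to each coordinate. It fixes $L$ pointwise and commutes with rational matrices.

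Let $L'$ be the lattice generated by $L$ and the $\pi\boldsymbol t_a$, and put $m=[L':L]$, so that $mL'\subseteq L$. We will choose $\boldsymbol u_a\in\pi\boldsymbol t_a+L$ and set

$$\boldsymbol v_a=\boldsymbol t_a+(\boldsymbol u_a-\pi\boldsymbol t_a).$$

Then $\boldsymbol v_a\in\boldsymbol t_a+L$ and $\pi\boldsymbol v_a=\boldsymbol u_a$.

*Step 1: the primes dividing $m$.* For such a prime $p$, let $\bar L$ be the image of $L$ in $L'/pL'\cong\mathbb F_p^3$. The $\pi\boldsymbol t_a$ span the quotient by $\bar L$. Keep a subfamily that is a basis of this quotient. Each of the remaining $\dim\bar L$ vectors can be shifted by an element of $L$ so that it equals a combination of the kept ones plus any prescribed element of $\bar L$. Prescribing a basis of $\bar L$ gives a basis of $L'/pL'$.

By the Chinese remainder theorem in $L$, a single choice of the $\boldsymbol u_a$ is a basis modulo every prime dividing $m$. All later changes are by elements of $mL'$ and preserve this property.

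*Step 2: the first two vectors.* We use an elementary consequence of the same theorem. If $r\geq2$ and an element of $\mathbb Z^r$ is nonzero modulo every prime dividing $m$, then its class modulo $m$ contains a primitive vector. Apply this to $\boldsymbol u_1$ in $L'$, and then to $\boldsymbol u_2$ in $L'/\mathbb Z\boldsymbol u_1$. The two vectors now extend to a basis $\boldsymbol u_1,\boldsymbol u_2,\boldsymbol u$ of $L'$.

We have $\boldsymbol v_1\neq0$ because $\boldsymbol u_1\neq0$. The three choices $\boldsymbol u_2$, $\boldsymbol u_2+m\boldsymbol u_1$ and $\boldsymbol u_2+m\boldsymbol u$ all keep the basis property and are not collinear. One of them gives $\boldsymbol v_2\notin\mathbb R\boldsymbol v_1$. With this choice, the set

$$\Omega=\{g\in O(3):\ g\boldsymbol v_1\in\boldsymbol t_1+L,\ \ g\boldsymbol v_2\in\boldsymbol t_2+L\}$$

is finite.

*Step 3: the third vector.* If the matrix of $g\in\Omega$ is not rational, then $L\cap g^{-1}L$ has rank at most two. The set of $\boldsymbol v\in\boldsymbol t_3+L$ with $g\boldsymbol v\in\boldsymbol t_3+L$ is empty or a coset of this group, so it lies in an affine plane.

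Choose an integer $N\geq1$ such that $N(g-1)L'\subseteq L$ for all rational $g\in\Omega$. Let $\Delta$ be the coefficient of $\boldsymbol u$ in $\boldsymbol u_3$. It is coprime to $m$ by Step 1, so adding a multiple of $m\boldsymbol u$ to $\boldsymbol u_3$ makes it coprime to $N$.

Finally, add an element of $mNL'$ so that $\boldsymbol v_3$ avoids the finitely many planes above, as well as the span of $\boldsymbol v_1$ and $\boldsymbol v_2$. We still have $\gcd(\Delta,N)=1$.

*Conclusion.* Suppose that $g\boldsymbol v_a\in\boldsymbol t_a+L$ for all three $a$. Then $g\in\Omega$, and $g$ is rational by Step 3. Applying $\pi$ to $(g-1)\boldsymbol v_a\in L$ gives $(g-1)\boldsymbol u_a\in L$.

The group generated by the $\boldsymbol u_a$ contains $\Delta L'$, so $\Delta(g-1)L'\subseteq L$. Since $\Delta$ and $N$ are coprime, $(g-1)L'\subseteq L$. In particular $gL\subseteq L$, and equality follows because $g$ preserves volume. $\square$

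## D. Completeness at order three

**Proof of Proposition 2.** *The weights.* The hypothesis allows a site scalar to take any prescribed values on the sublattices of $X$. We check that it can be chosen local and continuous.

Suppose that two atoms have congruent neighborhoods at every radius. For large radii, the orthogonal maps matching these neighborhoods form nested, finite, nonempty sets. A common element gives a symmetry relating the two atoms. Atoms in different sublattices therefore have noncongruent neighborhoods at some radius.

Of two such neighborhoods, take one with at least as many atoms as the other. Form a scalar feature with one argument for each of its neighbors, with their species indicators as weights, and with a narrow bump around their Gram matrix as kernel. It is positive at one center and zero at the other. Polynomial interpolation in finitely many such features gives continuous local site scalars that equal, on $X$, the indicators of the sublattices.

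*The tetrahedron.* By hypothesis, the symmetry group of $X$ modulo $L$ is the pointwise stabilizer of $X/L$ in the isometry group of the torus. By Lemma B.2, it is also the stabilizer of four points $\boldsymbol t_0,\ldots,\boldsymbol t_3$ of $X/L$, with repetitions allowed. Put the origin at an atom $i$ of $\boldsymbol t_0+L$. Then

$$G=\{g\in\operatorname{Aut}(L):\ g\boldsymbol t_a\in\boldsymbol t_a+L,\ a=1,2,3\}.$$

Lemma C.1 gives an invertible matrix $A_0=(\boldsymbol v_1,\boldsymbol v_2,\boldsymbol v_3)$, written in Cartesian coordinates, for which

$$\{g\in O(3):\ g\boldsymbol v_a\in\boldsymbol t_a+L,\ a=1,2,3\}=G.\tag{D.1}$$

*The kernel.* For an invertible matrix $A$, let $P(A)=A(A^{T}A)^{-1/2}$. This matrix is orthogonal, and $P(gA)=gP(A)$ for $g\in O(3)$. Given $\boldsymbol w\in V$, regard a triple of vectors as the columns of $A$ and set

$$\boldsymbol F(A)=\psi(A^{T}A)\,D\big(P(AA_0^{-1})\big)\,\boldsymbol w.$$

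Here $\psi$ is a smooth bump supported on positive definite matrices, with $\psi(A_0^{T}A_0)=1$, and $\boldsymbol F$ is zero on singular triples. Only finitely many triples of neighbors lie within a given radius. We can therefore make $\psi$ vanish on every Gram matrix of neighbors of $i$ other than $A_0^{T}A_0$.

Use as weights the indicators of $\boldsymbol t_a+L$. By Eq. (D.1), the triples contributing to Eq. (4) are exactly $gA_0$ with $g\in G$. Hence

$$\boldsymbol B(X,i)=\sum_{g\in G}D(g)\boldsymbol w.$$

These values fill $V^G$. Conversely, $G$ acts by symmetries fixing $i$, so every feature at $i$ lies in $V^G$. $\square$

**Proof of Corollary 3.** The first statement follows from Props. 1 and 2.

The features just constructed are continuous in the cell and in the atomic positions. If finitely many of them span $V$ at some atom of $X$, they also do so in a neighborhood of $X$. By compactness, there is one finite list $\boldsymbol B_k$ such that

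$$M(X)=\sum_{i,k}\boldsymbol B_k(X,i)\,\boldsymbol B_k(X,i)^{T}$$

is invertible throughout $K$. The functions $f_k(X,i)=\boldsymbol B_k(X,i)^{T}M(X)^{-1}\boldsymbol T(X)$ are continuous and invariant, and they satisfy Eq. (1). $\square$

## E. Maximal couplings and derivatives

**Proof of Corollary 4.** The correction term and the added features are covered by Prop. 1. The remaining basis elements, proper or pseudo, are equivariant functions of the $\boldsymbol q_\alpha$. It suffices to find, at each atom, an $R_s$ with $s\cdot\chi=1$ that fixes all these vectors.

In $X_{001}$, vectors of order at most two have no $z$ component, by Prop. 1. We take $s=001$.

In $X_{110}$, consider the order-one contribution of sublattice $b$ to a vector on sublattice $a$. By Eq. (A.1), it is fixed by every $R_s$ with $s\cdot(\boldsymbol t_b-\boldsymbol t_a)=0$. It can thus have an $x$ component only if $\boldsymbol t_b-\boldsymbol t_a\equiv100$, and a $y$ component only if $\boldsymbol t_b-\boldsymbol t_a\equiv010$. These differences occur only for the pairs $\{0,1\}$ and $\{2,3\}$, respectively. We take $s=010$ on sublattices 0 and 1, and $s=100$ on sublattices 2 and 3. $\square$

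**Proof of Corollary 5.** Each scalar feature is a combination of terms (A.2), each involving at most three sublattices. These sublattices are preserved by an operation $R_s$ about the central atom, with $s\cdot\chi=1$.

In $X_{001}$ we have $s_3=1$, so $R_s$ turns a displacement $\delta$ of a sublattice along $z$ into the displacement $-\delta$. In $X_{110}$ we have $s_1+s_2=1$, so it turns an $xy$ shear $\delta$ into the shear $-\delta$. In both cases every term is an even function of $\delta$. The energy is then even as well, and its derivative at $\delta=0$ vanishes. $\square$

## F. The layered crystals

**Proof of Proposition 6.** Identify the horizontal plane with $\mathbb C$. Let $\omega=e^{2\pi\mathrm i/3}$, let $E=\mathbb Z[\omega]$ be the triangular lattice, and put $\theta=\sqrt{-3}$. Place the five layers

$$A_1=2E,\quad A_2=1+2E,\quad A_3=\omega+2E,\quad A_4=\theta E,\quad A_5=1+\theta E$$

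at heights $\zeta_a+H\mathbb Z$, where $H^2$ is irrational.

- For (a), use one species and five distinct heights whose five cyclic gaps are all different.
- For (b), take $\zeta_1=\zeta_2=\zeta_3=0$ and $\zeta_4=\zeta_5=H/2$. Give the first three layers different species, and give $A_4,A_5$ the species of $A_1,A_2$.

*The point group.* The translation lattice contains $2\theta E\times H\mathbb Z$ with finite index. In a basis of this subgroup, the linear part of a symmetry is therefore a rational matrix preserving $|w|^2+H^2k^2$. Since $H^2$ is irrational, it preserves the two summands separately. The symmetry thus splits into a horizontal and a vertical isometry.

In (a), the unequal gaps force the vertical part to be a translation by a multiple of $H$. In (b), the third species forces it to preserve $H\mathbb Z$. In both cases the horizontal part preserves each $A_a$.

Write this part as $w\mapsto uw+b$ or $w\mapsto u\bar w+b$. Preserving $A_1$ and $A_4$ gives $b\in2\theta E$ and makes $u$ a unit of $E$. Preserving $A_2$ gives $u=\pm1$, and preserving $A_5$ gives $u=1$. Preserving $A_3$ excludes complex conjugation.

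The point group is therefore trivial in (a). In (b) it is generated by the horizontal mirror, and allows all horizontal vectors.

*The missing components.* Every atom projects to a point of $E$. Seen from that point, each of $A_1,A_2,A_3$ is a coset of $2E$. It is invariant under the half-turn, and under the reflection in a line whose angle is a multiple of $\pi/3$. Each of $A_4,A_5$ is a coset of $\theta E$, and is invariant under multiplication by $\omega$ and under conjugation.

The real spherical harmonics depend on the azimuth through $\cos m\phi$ or $\sin m\phi$. The rotations cancel both, layer by layer, when $m$ is coprime to 6. The reflections cancel $\sin m\phi$ when $3\mid m$.

Taking $m=1$ shows that all $\boldsymbol q_\alpha$ are vertical, so their maximal couplings have only an $m=0$ component. The number of components absent from both parts of the basis is thus at least

$$2\,\#\{1\leq m\leq\lambda:\gcd(m,6)=1\}+\lfloor\lambda/3\rfloor.$$

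For $\lambda=1,\ldots,6$ this equals $2,2,3,3,5,6$, and it increases by 6 when $\lambda$ does. This proves (a).

In (b) every atom lies on a horizontal mirror plane, so the vertical component of $\boldsymbol\rho_{Z,n1}$ vanishes too. $\square$
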